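\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Dkl}{\mathrm D_{\mathrm{KL}}}

\begin{document}

\title{Calibration-free sampling with non-leaky deterministic spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deterministic neurons can sample from a probability distribution by drawing their randomness from the surrounding spiking activity.
In the established models, the sampled distribution depends on the statistics of this background.
We show that $K$ non-leaky integrate-and-fire neurons with instantaneous multiplicative coupling sample any strictly positive distribution on $K$ bits without systematic error and without knowledge of these statistics.
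The background must be unaffected by the network and must contain a diffuse component, however weak.
The conditional rates of this component must be bounded above and away from zero, for every neuron and over a range of amplitudes, and each of its spikes must have a bounded total direct effect on later rates.
We assume no stationarity, no independence between neurons and no finite correlation time.
From uniformly random initial potentials, the expected Kullback-Leibler divergence after time $T$ is at most $CT^{-1+\eta}$ for every $\eta>0$.
The constant depends on $\eta$ and the network, but is the same for all backgrounds that obey given bounds.
Up to $\eta$, the exponent is that of sampling with ideal random numbers.
The proof rests on a general theorem about measure-preserving dynamics driven by dependent noise.
\end{abstract}

\maketitle

\subsection*{Introduction}

According to the neural sampling hypothesis, the variability of cortical activity represents uncertainty.
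A circuit visits each state $z=(z_1,\dots,z_K)$ for a fraction of time equal to its probability $p(z)$, so that a downstream observer obtains posterior expectations by averaging \cite{fiser}.
Buesing et al.\ showed how networks of intrinsically stochastic neurons can do this \cite{buesing}.
Isolated neurons, however, are close to deterministic \cite{mainen}.

Petrovici et al.\ proposed that the randomness is supplied by the surrounding network \cite{petrovici}.
They measured the activation function of a leaky integrate-and-fire neuron under Poisson input, fitted a logistic curve, and used the fit to translate the parameters of $p$ into synaptic weights.
The resulting networks sample approximately, with an error that saturates at long times.

This procedure ties the network to one particular environment.
A change in the background rates changes the temperature of the sampled distribution \cite{korcsak}, and shared input distorts its couplings \cite{bytschok}.
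Later work has retrained the network for the background at hand \cite{bytschok,dold} or engineered a decorrelated background \cite{jordan}.
A cortical background is correlated across cells, drifts in time and depends on its own history.
One would like a single network whose distribution is correct throughout such conditions.

Part of the answer is known.
A perfect integrator maps a uniform distribution of membrane potentials to itself under any input \cite{knight}.
Murray and Elliott \cite{murray} and Neal \cite{neal} designed Monte Carlo updates that preserve the target for every value of the random input.
Chaotic Boltzmann machines use the same structure with a constant drive \cite{suzuki}, and their convergence has been analyzed for two units \cite{suzuki2}.
The neuron used below is a spike-driven version of these constructions, and its invariance property is theirs.
Invariance, however, concerns an ensemble that already has the right distribution.
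It does not imply that the time averages of a single run are correct.
We will see that they can be wrong even if every input spike is unpredictable from the past, a phenomenon familiar from imperfect random sources \cite{sv}.

This letter proves that the time averages converge, with essentially the ideal Monte Carlo exponent, in a large class of environments.
We require that the environment is unaffected by the sampler.
We also require that some part of the input to every neuron has variable amplitudes and rates between two positive bounds, and that no spike in this part has an unbounded total effect on later rates.
We know of no earlier convergence rate for such samplers under input that is neither stationary nor mixing.

We first define the network and its environment and state the result.
We then analyze the response to single spikes, which settles the case of a background with an independent Poisson component.
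The central step treats time averages under dependent input as a first passage problem.
After applying it to the network, we show that the bound on the effect of a spike cannot be dropped, and that a spike-driven sampler of this generality cannot respond reliably to its input.

\subsection*{Deterministic neurons in an uncalibrated environment}

Let $p$ be a strictly positive distribution on $\{0,1\}^K$, with conditional log-odds
\begin{equation}
 v_k=\log\frac{p(z_k=1\,|\,z_{\setminus k})}{p(z_k=0\,|\,z_{\setminus k})}\;.
\end{equation}
For a Boltzmann machine, $v_k=b_k+\sum_jW_{kj}z_j$.
Evidence of the kind used in \cite{petrovici} only shifts the biases $b_k$, so everything below applies to posteriors as well.

Neuron $k$ has a potential $u_k\in[-1,1)$.
When $u_k$ reaches $1$, the neuron fires and is reset to $-1$.
It represents $z_k=1$ while it recovers from the reset, that is, while $u_k<0$.
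A background spike $x=(t,k,w)$ delivers a charge $w\ge0$ to neuron $k$ at time $t$.
As the delivered charge $c$ runs from $0$ to $w$, the potential follows
\begin{equation}
 \frac{du_k}{dc}=\begin{cases}1 & \text{if } u_k<0\;,\\ \exp(v_k) & \text{if } u_k\ge0\;.\end{cases}
 \label{eq:neuron}
\end{equation}
Charge that remains after a reset continues to act.
Nothing changes between background spikes, and simultaneous spikes are processed one after another.
The recurrent input thus sets the gain of the neuron, and the background serves as its clock.
No parameter of the network refers to the background.

We divide the background into two parts, which the network cannot tell apart.
The \emph{free part} $\zeta$ is any random list of spikes with finitely many in each bounded time interval.
It may contain shared input, synchronous volleys and periodic or otherwise deterministic patterns.

The \emph{diffuse part} $\xi$ has amplitudes in an interval $[w_0,w_1]$, with $0\le w_0<w_1$.
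Write $dx$ for the product of Lebesgue measure in $t$, counting measure in $k$ and the uniform probability measure in $w$.
Given $\zeta$, the spikes of $\xi$ occur with conditional rate $\lambda(x;\xi)\,dx$.
The rate may be any measurable function of $x$, of $\zeta$ and of the spikes of $\xi$ before $x$, subject to two conditions:
\begin{enumerate}
\item[(E1)] $0<\nu\le\lambda\le\Lambda$.
\item[(E2)] If $\xi'$ is obtained from a configuration $\xi$ by adding one spike, then $\int|\lambda(x;\xi')-\lambda(x;\xi)|\,dx\le Q$.
\end{enumerate}
For $\lambda\equiv\nu$, each neuron receives an independent Poisson train of rate $\nu$.
We call this the \emph{reference input}.

Condition (E2) bounds only the direct effect of a spike, with all other spikes held fixed.
Since $Q$ need not be small, the environment may amplify perturbations.
Every nonlinear Hawkes network \cite{bm} with integrable kernels and Lipschitz rate functions with values in $[\nu,\Lambda]$ qualifies, at any coupling strength.
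Nor does (E2) restrict when the effect occurs.
For example, the environment may record the charge delivered during an arbitrarily long interval and react to it afterwards.

Let $p_T(z)$ be the fraction of the interval $[0,T]$ that the network spends in state $z$.

\begin{theorem}\label{thm:main}
Assume (E1), (E2) and one of the following:
\begin{enumerate}
\item[(a)] $u(0)$ is uniform on $[-1,1)^K$ and independent of the background;
\item[(b)] $u(0)$ is any fixed state, and $\zeta$ has at most $R$ spikes in every interval of unit length.
\end{enumerate}
Then $p_T\to p$ almost surely, and for every $\eta>0$ and $T\ge1$,
\begin{equation}
 \E\,\Dkl(p_T\,\|\,p)\le C\,T^{-1+\eta}\;.
\end{equation}
The constant $C$ depends only on $\eta,p,w_0,w_1,\nu,\Lambda,Q$ and, in case (b), on $R$.
\end{theorem}

\subsection*{The response to a spike as a rotation}

Let $\mu$ be the probability measure on $[-1,1)^K$ with density $p(z(u))$.
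Fix all potentials except $u_k$.
Put $\varphi=u_k$ for $u_k<0$ and $\varphi=e^{-v_k}u_k$ for $u_k\ge0$.
By (\ref{eq:neuron}), a spike of amplitude $w$ rotates $\varphi$ by $w$ on a circle of length $1+e^{-v_k}$.
The conditional law of $\varphi$ under $\mu$ is uniform, because the density of $u_k$ is larger by the factor $e^{v_k}$ on $[-1,0)$ than on $[0,1)$.
Hence \emph{every spike acts as a bijection that preserves $\mu$}.

Let $H$ be the space of real functions in $L^2(\mu)$ with mean zero.
The input during a time interval defines a map $\Psi$ from initial to final potentials, and thereby an isometry $Uf=f\circ\Psi$ of $H$.
Averaging over the reference input turns this isometry into a contraction.

To quantify this, let $\gamma\in(0,1]$ be the spectral gap of the Gibbs sampler for $p$ that updates each variable at rate one.Let $\ell$ be the largest value of $1+e^{-v_k}$ over all neurons and states, and set
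\begin{equation}
 \kappa=1-\sup\big\{|\sin s|/s:\ s\ge\pi(w_1-w_0)/\ell\big\}>0\;.
\end{equation}

\begin{lemma}\label{lem:gap}
Fix $\zeta$ and let $\xi$ be the reference input. For an interval of length $\Delta$, the operator $\E U$ has norm at most $e^{-\nu\kappa\gamma\Delta}$ on $H$.
\end{lemma}

\begin{proof}
Let $V_k$ be the operator of one spike to neuron $k$, averaged over its amplitude.
Let $E_k$ be the conditional expectation under $\mu$ given $u_{\setminus k}$.
On each circle, $V_k$ multiplies every non-constant Fourier mode by a number of modulus at most $1-\kappa$.
Therefore $\langle f,(1-V_k)f\rangle\ge\kappa\langle f,(1-E_k)f\rangle$.

Write $u_k=y_k-z_k$.
Under $\mu$, the $y_k$ are uniform on $[0,1)$ and independent of each other and of $z$.
Thus $E_k=E^z_k\otimes E^y_k$, where $E_k^z$ is the Gibbs update and $E^y_k$ integrates out $y_k$.
Decompose $H$ into the joint eigenspaces of the commuting projections $E_k^y$.
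If some $E_k^y$ vanishes on an eigenspace, then $\sum_k(1-E_k)\ge1$ there.
The remaining eigenspace consists of functions of $z$, on which this sum is at least $\gamma$.

The generator $G=\nu\sum_k(V_k-1)$ therefore satisfies $\langle f,Gf\rangle\le-\nu\kappa\gamma\|f\|^2$, which gives $\|e^{tG}\|\le e^{-\nu\kappa\gamma t}$.
Finally, $\E U$ is a product of factors $e^{tG}$ of total duration $\Delta$, interleaved with the isometries due to $\zeta$.
\end{proof}

\begin{proposition}\label{prop:poisson}
Let $\lambda\equiv\nu$, let $\zeta$ be arbitrary, and let $u(0)$ be independent of the background, with density $f_0\in L^2(\mu)$.
Let $g$ be a function of $z$ with mean zero and variance one under $p$.
Then $|\E\,g(z(t))|\le e^{-\nu\kappa\gamma t}\|f_0-1\|$.
If $f_0=1$, the average of $g$ over $[0,T]$ has mean square at most $2/(\nu\kappa\gamma T)$.
\end{proposition}

\begin{proof}
Given $\zeta$, the potentials form a Markov process that preserves $\mu$ and has the transition operators of Lemma~\ref{lem:gap}.
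The first bound follows from $\E\,g(z(t))=\langle f_0-1,\E Ug\rangle$.
The second follows by integrating $|\E\,g(z(s))g(z(t))|\le e^{-\nu\kappa\gamma|t-s|}$.
\end{proof}

Up to the factor $\kappa$, these are the standard bounds for a Gibbs sampler with update rate $\nu$.
The proof uses independence in an essential way, however.
Once later spikes depend on earlier ones, the average of a product of isometries no longer factorizes.

\subsection*{Time averages as a first passage problem}

We treat dependent input in a general setting.
Let $a=(a_1,a_2,\dots)$ be a random sequence of symbols in standard Borel spaces, with filtration $\F_t=\sigma(a_1,\dots,a_t)$.
The symbol $a_t$ measurably determines a linear isometry $U_t$ of a separable real Hilbert space and a vector $\phi_t$ of norm at most one.
Put
\begin{equation}
 S_0=0\;,\qquad S_T=\sum_{t=1}^TU_1\cdots U_{t-1}\,\phi_t\;.
\end{equation}
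Let $\pi_t$ be a reference distribution for the $t$th symbol.
Write $a^{(t)}$ for the sequence in which $a_t$ is replaced by an independent draw from $\pi_t$, while all other symbols are kept.

\begin{theorem}\label{thm:abstract}
For every $\eta>0$ there is a $\theta>0$ with the following property. Suppose that, for all $t$,
\begin{enumerate}
\item[(H1)] $\big\|\int U_t\,d\pi_t\big\|\le\theta$;
\item[(H2)] the law of $a^{(t)}$ has a density $r_t$ with respect to the law of $a$, and $\E[r_t^2\,|\,\F_{t-1}]\le A$.
\end{enumerate}
Then there is a constant $C=C(\eta,A)$ such that, for all integers $k,T\ge1$,
\begin{equation}
 \P\Big(\max_{t\le T}\|S_t\|>k\,C\,T^{1/2+\eta}\Big)\le2^{-k}\;.
\end{equation}
\end{theorem}

The constant $A$ may be arbitrarily large, so the theorem is not perturbative.
The idea of the proof is as follows.
By (H1), resampling one symbol nearly destroys the correlation between the earlier and later parts of the sum.
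By (H2), the entire future carries only a bounded amount of information about this intervention.
On most scales the intervention is therefore invisible, and on those scales the correlation must have been small to begin with.

This is related to energy-entropy arguments against order in one dimension \cite{simon}.
To reach the exponent $1/2$, we measure scales by the distance that the sum travels and let the site of the intervention adapt to the path.
The resulting hierarchy resembles the crossing tree of \cite{jones}.

\begin{proof}
Choose $\beta\in(0,1/14)$ with $1/(2-14\beta)\le1/2+\eta$.
Take an even integer $L\ge16$ so large that $J=\lfloor L^{2-\beta}\rfloor$ satisfies
\begin{equation}
 8\le J\le\frac{L^2}{16}\;,\qquad
 \frac{448\,J(\log_22J)^2}{L^2}\le\beta\;,\qquad
 (1-2\beta)\log J-\log4\ge(2-6\beta)\log L\;.
 \label{eq:par}
\end{equation}
Set $\theta=1/J$ and $h_n=L^n$.

\medskip\noindent\emph{Step 1: passage times.}
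For integers $s\le t$ define
\begin{equation}
 D(s,t)=\max_{s\le i\le i'\le t}\Big(\|S_{i'}-S_i\|+\sqrt{i'-i}\Big)\;.
\end{equation}
Because the $U_t$ are isometries, $D(s,t)$ depends only on $a_{s+1},\dots,a_t$.
It grows with the interval, is subadditive over adjacent intervals, and satisfies $D(t,t+1)\le2$.
For $n\ge1$ let
\begin{equation}
 e_n(s)=\min\{t\ge s:\ D(s,t)\ge h_n\}\;.
\end{equation}
This stopping time is non-decreasing in both $s$ and $n$, and
\begin{equation}
 s<e_n(s)\le s+h_n^2\;,\qquad D(s,e_n(s))<2h_n\;.
 \label{eq:pass}
\end{equation}
We write $e_n^j$ for the $j$th iterate of $e_n$.

Fix a large $N$.
Let the \emph{digits} $j_1,\dots,j_N$ be uniform on $\{0,\dots,J-1\}$, independent of each other and of $a$.
Define
\begin{equation}
 s_{N+1}=0\;,\qquad s_n=e_n^{\,j_n}(s_{n+1})\quad(n=N,\dots,1)\;,\qquad t_m=e_m(s_1)\quad(m\ge1)\;.
\end{equation}
For fixed digits, all of these are bounded stopping times.
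For $2\le k\le N+2$, summing (\ref{eq:pass}) over the levels up to $k-2$ gives $D(s_{k-1},s_1)\le4(J-1)h_{k-2}$.
If $m\le k-2$, then also $D(s_{k-1},t_m)\le4Jh_{k-2}$.
Since $4Jh_{k-2}<h_k$, we obtain
\begin{equation}
 s_1<e_k(s_{k-1})\;,\qquad t_m<e_k(s_{k-1})\quad(m\le k-2)\;.
 \label{eq:near}
\end{equation}

\medskip\noindent\emph{Step 2: the time $s_1$ is spread out.}
Fix $a$ and a closed time interval $I$ on which $D<2h_m$.
Fix also all digits except $d$ consecutive ones, whose levels are at least $m+2$.
We claim that, over the choice of these $d$ digits,
\begin{equation}
 \P\big([s_1,t_m]\text{ meets }I\big)\le2^{-d}\;.
 \label{eq:spread}
\end{equation}

Reveal the digits from the top down.
At level $k$, the times $c_j=e_k^j(s_{k+1})$ are known.
By (\ref{eq:pass}), $e_{k-1}^{L/2}\le e_k$.
Together with (\ref{eq:near}), this shows that for all values of the lower digits,
\begin{equation}
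 [s_1,t_m]\subset[c_{j_k},c_{j_k+B}]\;,\qquad B=\lceil2J/L\rceil+1\;.
\end{equation}
The interval $I$ contains at most one of the $c_j$, because $2h_m<h_k$.
So at most $B+1\le J/2$ values of $j_k$ allow the two intervals to meet.
This proves (\ref{eq:spread}).

\medskip\noindent\emph{Step 3: resampling is invisible on most scales.}
Let $a^*$ be obtained from $a$ by resampling the symbol at time $t^*=s_1+1$ from $\pi_{t^*}$.
For fixed digits, the event $\{t^*=t\}$ belongs to $\F_{t-1}$.
Summing over $t$ shows that $a^*$ has density $\rho=r_{t^*}$ with respect to $a$, and that $\E\rho^2\le A$.
Since the symbols up to $s_1$ are unchanged, $\E[\rho\,|\,\F_{s_1}]=1$.
Still for fixed digits, $M_m=\E[\rho\,|\,\F_{t_m}]$ is a martingale in $m$, so
\begin{equation}
 \sum_{m\ge1}\E(M_{m+1}-M_m)^2\le A\;.
 \label{eq:budget}
\end{equation}
From now on, expectations include the digits.

Put $d=\lfloor\sqrt N\rfloor$, let $d+4\le n\le N$, and put $m=n-d-3$.
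Let $F$ be a function of $a$ and $j_{n-1},\dots,j_N$ with $|F|\le1$.
Assume that, for fixed digits, $F$ is determined by the symbols up to time $e_n^J(s_{n+1})$.
We claim that
\begin{equation}
 |\E F(a^*)-\E F(a)|\le\delta_n:=\big(\E(M_{n+2}-M_m)^2\big)^{1/2}+\big(A\,2^{-d}\big)^{1/2}\;.
 \label{eq:invisible}
\end{equation}

We have $e_n^J(s_{n+1})\le e_{n+2}(s_{n+1})\le t_{n+2}$, so the difference on the left equals $\E[(M_{n+2}-1)F]$.
Replacing $M_{n+2}$ by $M_m$ costs at most the first term of $\delta_n$.

The function $F$ does not depend on the string $\omega=(j_{m+2},\dots,j_{n-2})$ of $d$ digits.
We may therefore average $X^\omega=M_m^\omega-1$ over $\omega$, with the other digits fixed.
The mean square of this average is $\E[X^\omega X^{\omega'}]$, where $\omega'$ is an independent copy of $\omega$.
The variable $X^\omega\mathbf 1\{t_m^\omega\le s_1^{\omega'}\}$ is measurable at time $s_1^{\omega'}$, and $X^{\omega'}$ has conditional mean zero at that time.
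Hence the event $\{t_m^\omega\le s_1^{\omega'}\}$ contributes nothing, and neither does its mirror image.

On the remaining event, the intervals $[s_1^\omega,t_m^\omega]$ and $[s_1^{\omega'},t_m^{\omega'}]$ meet.
There we use $2|X^\omega X^{\omega'}|\le(X^\omega)^2+(X^{\omega'})^2$ and apply (\ref{eq:spread}) to the other string in each term.
The mean square is thus at most $A\,2^{-d}$, which proves (\ref{eq:invisible}).

Each martingale increment occurs in at most $d+5$ of the differences $M_{n+2}-M_m$.
Orthogonality, (\ref{eq:budget}) and the Cauchy-Schwarz inequality give
\begin{equation}
 \sum_{n=d+4}^N\delta_n\le\sqrt{N(d+5)A}+N\sqrt{A\,2^{-d}}=o(N)\;.
 \label{eq:sum}
\end{equation}

\medskip\noindent\emph{Step 4: on those scales the sum is diffusive.}
Keep $n$ as in Step 3.
Write $h=h_n$, $\sigma_i=e_n^i(s_{n+1})$ and $Y_i=S_{\sigma_i}-S_{\sigma_{i-1}}$, so that $\|Y_i\|\le2h$.
For $1\le i<l\le J-1$ consider the cross term
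\begin{equation}
 \Gamma(a)=\langle Y_i,\ S_{\sigma_l}-S_{\sigma_i}\rangle\;,\qquad|\Gamma|\le4Jh^2\;.
\end{equation}
We evaluate it at $a^*$ on the event $\mathcal B=\{j_n=i,\ j_{n-1}=0\}$, and mark quantities computed from $a^*$ with a star.

On $\mathcal B$ we have $s_{n-1}=\sigma_i$, so (\ref{eq:near}) gives $\sigma_i\le s_1$ and $D(\sigma_i,s_1)<h$.
Hence the resampling leaves $\sigma_i$ and $Y_i$ unchanged, and $\sigma_{i+1}^*\ge t^*$.
The times $\tau_j=e_n^j(t^*)$ depend only on $t^*$ and the symbols after it, so they are unchanged as well.
Monotonicity of $e_n$ gives $\tau_0\le\sigma_{i+1}^*\le\tau_1$, and by iteration
\begin{equation}
 \tau_{l-i-1}\le\sigma_l^*\le\tau_{l-i}\;.
\end{equation}
Now split
\begin{equation}
 S^*_{\sigma_l^*}-S_{\sigma_i}
 =\big(S^*_{t^*}-S_{\sigma_i}\big)+\big(S^*_{\tau_{l-i-1}}-S^*_{t^*}\big)+\big(S^*_{\sigma_l^*}-S^*_{\tau_{l-i-1}}\big)\;.
\end{equation}
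The first and last terms each have norm at most $2h$.
The middle term is $U_1\cdots U_{t^*-1}U^*_{t^*}\psi$, where $\psi$ does not depend on the new symbol and $\|\psi\|\le2Jh$.
By (H1), its average over the new symbol has norm at most $2h$.
Thus $\E[\Gamma(a^*)\,|\,\mathcal B]\le12h^2$.

The event $\mathcal B$ has probability $J^{-2}$ and is independent of $\Gamma(a)$.
Applying (\ref{eq:invisible}) to $F=\mathbf 1_{\mathcal B}\,\Gamma/(4Jh^2)$ gives $\E\,\Gamma(a)\le(12+4J^3\delta_n)h^2$.
Expanding the square, we find for $0\le i<l\le J-1$ that
\begin{equation}
 \E\|S_{\sigma_l}-S_{\sigma_i}\|^2\le(l-i)(28+8J^3\delta_n)\,h^2\;.
\end{equation}

Every initial segment of indices is a union of dyadic blocks with at most one block of each length.
Bound the largest squared increment among the blocks of one length by their sum.
This is the Rademacher-Menshov argument, and it yields
\begin{equation}
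 \E\max_{i<J}\|S_{\sigma_i}-S_{\sigma_0}\|^2\le J(\log_22J)^2(28+8J^3\delta_n)\,h^2\;.
\end{equation}

Say that level $n$ \emph{overflows} if $s_n\ge e_{n+1}(s_{n+1})$, that is, if $D(s_{n+1},s_n)\ge Lh$.
By (\ref{eq:pass}),
\begin{equation}
 D(s_{n+1},s_n)\le2\max_{i<J}\|S_{\sigma_i}-S_{\sigma_0}\|+4h+\sqrt J\,h\;.
\end{equation}
An overflow therefore forces the maximum to be at least $Lh/4$.
By Markov's inequality and (\ref{eq:par}), its probability is at most $\beta(1+J^3\delta_n)$.
We bound the probabilities at the lowest $d+3$ levels by one.
Then (\ref{eq:sum}) shows that, for $N\ge N_0(\beta,A)$,
\begin{equation}
 \sum_{n=1}^N\P(\text{level $n$ overflows})\le2\beta N\;.
 \label{eq:overflow}
\end{equation}

\medskip\noindent\emph{Step 5: counting.}
When overflows are rare, the time $s_1$ nearly determines the digits, and so it must have many possible values.

Suppose we know $a$, $s_1$ and the digits above level $k\ge2$.
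If level $k-1$ does not overflow, then (\ref{eq:near}) gives $s_k\le s_1<e_k^2(s_k)$.
This leaves at most two values for $j_k$.
Specifying whether the overflow occurs takes one more bit.
The conditional Shannon entropy of $j_k$ is therefore at most
\begin{equation}
 \log4+\P(\text{level $k-1$ overflows})\log J\;.
\end{equation}
The last digit $j_1$ is determined by $a$, $s_2$ and $s_1$.

Given $a$ alone, the digits have entropy $N\log J$.
By the chain rule, (\ref{eq:overflow}) and (\ref{eq:par}), the entropy of $s_1$ given $a$ is at least $(2-6\beta)N\log L$.
On the other hand, $0\le s_1<\tau:=e_{N+2}(0)$ by (\ref{eq:near}).
Hence
\begin{equation}
 \E\log\tau\ge(2-6\beta)N\log L\;.
\end{equation}
By (\ref{eq:pass}), the variable $2(N+2)\log L-\log\tau$ is non-negative.
Its mean is at most $7\beta N\log L$ if we take $N_0\ge4/\beta$.
Markov's inequality now gives
\begin{equation}
 \P\big(\tau>L^{(2-14\beta)N}\big)\ge\tfrac12\;.
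 \label{eq:slow}
\end{equation}

\medskip\noindent\emph{Step 6: restarting.}
The hypotheses at times $t>s$ survive conditioning on any event of positive probability in $\F_s$.
So (\ref{eq:slow}) also holds conditionally for the duration of a passage that starts at any bounded stopping time.

Given $T$, take the least $N\ge N_0$ with $L^{(2-14\beta)N}\ge T$.
Then $2h_{N+2}\le CT^{1/2+\eta}$.
With probability at least $1-2^{-k}$, one of the first $k$ successive passages at level $N+2$ lasts longer than $T$.
In that case $\max_{t\le T}\|S_t\|\le2k\,h_{N+2}$.
\end{proof}

Theorem~\ref{thm:abstract} also applies to Monte Carlo algorithms of the type introduced in \cite{murray,neal}.
Suppose that every update preserves the target and that the ideal transition operator is a strict contraction on mean-zero square-integrable functions.
Suppose also that the law of each input, given all the others, is at least $\epsilon$ times the ideal law.
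Blocks of $b$ inputs then satisfy (H1) for large $b$, and (H2) with $A=\epsilon^{-b}$.
From a stationary start independent of the inputs, averages of bounded functions therefore have root-mean-square error $O(T^{-1/2+\eta})$, for every $\epsilon>0$.

\subsection*{Sampling in environments with memory}

For the network, the symbols are time windows of the diffuse input.
The next lemma supplies (H2).
Fix $\zeta$ and a window $I$ of length $\Delta$.
Let $\xi^I$ be obtained from $\xi$ by replacing its spikes in $I$ with independent reference input, and let $\mathcal P$ denote the history before $I$.

\begin{lemma}\label{lem:resample}
Assume (E1) and (E2). For every $q>1$ there is a constant $A_q$, depending only on $q,K,\Delta,\nu,\Lambda,Q$, such that for all $F\ge0$,
\begin{equation}
 \E[F(\xi^I)\,|\,\mathcal P]\le A_q\,\E[F(\xi)^q\,|\,\mathcal P]^{1/q}\;,\qquad
 \E[F(\xi)\,|\,\mathcal P]\le A_q\,\E[F(\xi^I)^q\,|\,\mathcal P]^{1/q}\;.
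 \label{eq:holder}
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\mathcal P$.
Let $\alpha$ be the discarded content of the window and $|\alpha|$ its number of spikes.
Given $\alpha$, the process $\xi^I$ has a conditional rate $\lambda^\alpha\in[\nu,\Lambda]$.
This rate equals $\nu$ inside $I$.
After $I$, it equals $\lambda$ evaluated on the history with $\alpha$ put back.
For a configuration with $m$ spikes in $I$, repeated use of (E2) gives
\begin{equation}
 \int|\lambda^\alpha-\lambda|\,dx\le K\Delta\Lambda+Q\,(m+|\alpha|)\;.
\end{equation}

Up to any finite time, the likelihood ratio of the laws with rates $\lambda^\alpha$ and $\lambda$ is \cite{bremaud}
\begin{equation}
 Z=\exp\Big(-\int(\lambda^\alpha-\lambda)\,dx\Big)\prod_{\text{spikes }x}\frac{\lambda^\alpha(x)}{\lambda(x)}\;.
\end{equation}
For real $s$, let $Z'$ be the corresponding ratio for the bounded rate $\lambda'=(\lambda^\alpha)^s\lambda^{1-s}$.
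Then
\begin{equation}
 Z^s=Z'\exp\int\big[\lambda'-s\lambda^\alpha+(s-1)\lambda\big]\,dx\;.
\end{equation}
By (E1), the integrand is at most a constant times $|\lambda^\alpha-\lambda|$.
Under the rate $\lambda'$, the count $m$ is dominated by a Poisson variable.
For fixed $\alpha$ we therefore have $\E Z^s\le C_se^{C_s|\alpha|}$ under the law of $\xi$, uniformly in the time horizon.

Apply H\"older's inequality, using $s=q/(q-1)$ for the first bound and $s=-1/(q-1)$ for the second.
Then average over $\alpha$, with one more use of H\"older's inequality for the second bound.
The constants are finite because $|\alpha|$ is also dominated by a Poisson variable.
They do not depend on the horizon, so the bounds extend to all $F$ by approximation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Dkl(p_T\|p)\le\sum_z(p_T(z)-p(z))^2/p(z)$.
It thus suffices to show, for $g\in H$ with $|g|\le1$ and for every $\eta\in(0,1)$, that
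\begin{equation}
 \E\Big(\int_0^Tg(u(t))\,dt\Big)^2\le C\,T^{1+\eta}\;.
 \label{eq:goal}
\end{equation}
We condition on $\zeta$ throughout. No constant will depend on it.

\emph{Case (a).}
Take $\theta$ from Theorem~\ref{thm:abstract} for the exponent $\eta/2$, and choose $\Delta$ with $e^{-\nu\kappa\gamma\Delta}\le\theta$.
Let $a_t$ be the content of $\xi$ in the $t$th window of length $\Delta$, and let $\pi_t$ be the law of the reference input there.
Let $U_t$ be the isometry of this window.
Let $\phi_t\in H$ be the time average of $g$ over the window, as a function of the potentials at its beginning.
Then
\begin{equation}
 \int_0^{n\Delta}g(u(t))\,dt=\Delta\cdot S_n(u(0))\;.
\end{equation}

Lemma~\ref{lem:gap} gives (H1).
The first bound in (\ref{eq:holder}) with $q=2$ gives (H2), with $A=A_2^2$.
Theorem~\ref{thm:abstract} then yields $\E\|S_n\|^2\le Cn^{1+\eta}$.
An incomplete last window changes the integral by at most $\Delta$.
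This proves (\ref{eq:goal}) whenever $u(0)$ is independent of the background and has a bounded density with respect to $\mu$, and in particular in case (a).

\emph{Case (b).}
In each window $I_n=[n-1,n)$, choose an open subinterval of length $1/(R+1)$ that contains no spike of $\zeta$.
Let $G_n$ be the event that $\xi$ has exactly $K$ spikes in this subinterval, arriving at neurons $1,\dots,K$ in that order.
By (E1), $G_n$ has probability at least some $p_0>0$, given the history before $I_n$.
The first index $n_0$ at which it occurs therefore has a geometric tail.
The integral up to time $n_0$ contributes at most a constant to (\ref{eq:goal}).

For $n<T$ put
\begin{equation}
 F=\mathbf 1_{G_n}\Big(\frac1T\int_n^Tg(u(t))\,dt\Big)^2\le1\;.
\end{equation}
Condition on the history $\mathcal P$ before $I_n$, and drive the network with $\xi^{I_n}$.
On $G_n$, each neuron in turn is rotated by an independent amount uniform on $[w_0,w_1]$.
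This gives the potentials a bounded joint density, and the rest of the window preserves $\mu$.
The law of the state at the end of $I_n$, restricted to $G_n$, is thus at most a constant times $\mu$.

This state and the event $G_n$ depend only on the inserted reference input, so they are independent of the later spikes.
The later spikes are those of $\xi$.
Given the original history up to time $n$, they satisfy (E1) and (E2).
Case (a) therefore gives $\E[F(\xi^{I_n})\,|\,\mathcal P]\le CT^{-1+\eta}$.
Since $F^q\le F$, the second bound in (\ref{eq:holder}) gives
\begin{equation}
 \E[F(\xi)\,|\,\mathcal P]\le C\,T^{(-1+\eta)/q}\;.
\end{equation}
Multiply by the $\mathcal P$-measurable indicator of $\{n_0\ge n\}$, take expectations and sum over $n$.
As $\eta>0$ and $q>1$ are arbitrary, (\ref{eq:goal}) follows.

Finally, (\ref{eq:goal}) with $\eta=1/2$ and the Borel-Cantelli lemma give $p_T\to p$ almost surely along $T=n^4$.
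The ratio of consecutive such times tends to one, so the convergence holds for all $T$.
\end{proof}

\subsection*{Limits of calibration-free sampling}

A single neuron shows that the exponent $-1$ cannot be improved and that (E2) cannot be dropped.
Take $p(1)=1/2$, amplitudes in $[0,2]$, a fixed initial state and no free input.
Every spike then redraws the potential uniformly.

With the reference input, $z$ is a Markov chain with stationary autocovariance $e^{-\nu|t|}/4$.
The variance of $p_T(1)$ is asymptotic to $1/(2\nu T)$.
By Pinsker's inequality, the expected divergence is at least of order $1/T$.

Now note that $z(t)$ is a function of the past input.
The environment may therefore use the rate $\Lambda>\nu$ when $z=1$ and the rate $\nu$ when $z=0$.
This background satisfies (E1), but $p_T(1)\to\nu/(\nu+\Lambda)\ne1/2$.
Unpredictability given the past is thus not enough when a spike can influence the environment forever.

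Robustness also constrains the neurons.
Our network never forgets its initial state, because every spike acts as a bijection.
For networks that are clocked by their input, some dependence on the initial state is unavoidable.

\begin{proposition}\label{prop:reliable}
Consider any deterministic network whose state changes only at input spikes and determines an output $z$.
Suppose that some finite sequence of spikes leaves the output different from $z^*$, whatever the preceding state.
Then there is a background as in Theorem~\ref{thm:main}(b) for which $\limsup_Tp_T(z^*)<p(z^*)$ almost surely.
\end{proposition}

\begin{proof}
Let $\zeta$ deliver the sequence at every integer time, and let $\xi$ be the reference input with $K\nu<p(z^*)$.
The output can equal $z^*$ only during those unit intervals that contain a spike of $\xi$.
Their asymptotic fraction is $1-e^{-K\nu}<p(z^*)$.
\end{proof}

A network of this kind that samples correctly in all our environments must therefore be able to produce every output after every input pattern.
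It is deterministic, but it cannot be reliable in the sense of \cite{mainen}, where a repeated input evokes the same response.

\subsection*{Discussion}

We have shown that one fixed network of deterministic neurons, with one neuron per variable, converges to its target in all environments covered by Theorem~\ref{thm:main}.
Within this class, background rates, correlations and drift affect the speed of sampling but not the sampled distribution.
The divergence does not saturate, and it falls with the exponent of ideal sampling up to an arbitrarily small loss.

The neuron model differs from that of \cite{petrovici} in three ways.
It has no leak, its recurrent input acts instantaneously on the gain, and its active state ends after a fixed amount of input instead of a fixed time.
Our theorem does not apply to the leaky networks studied there.
On the side of the environment, we have excluded feedback from the sampler and required some diffuse input of variable amplitude to each neuron.

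Two quantitative questions remain open.
We do not know whether $\eta$ can be set to zero in Theorem~\ref{thm:main}.
Our proof also gives no useful control of how the constant $C$ grows with the size of the network.
Both issues disappear in Proposition~\ref{prop:poisson}, where the background contains an independent Poisson component and the convergence rate is that of Gibbs sampling up to the factor $\kappa$.

For neuromorphic systems, the result suggests shifting the demand for precision from the noise source to the update rule.
If every update preserves the target measure, a biased, correlated and drifting source can be used as it is, provided that it satisfies (E1) and (E2).

\end{document}
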